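\documentclass[12pt]{iopart}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ne}{{N_{\rm s}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\trc}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\GOE}{\mathrm{GOE}}
\newcommand{\GUE}{\mathrm{GUE}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{How much randomness does the dynamical mixing of a pure state need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent A pure state evolved with $\Ne$ random real Hamiltonians yields an $N\times N$ density matrix whose level statistics can cross over from the Gaussian orthogonal ensemble (GOE) to the Gaussian unitary ensemble (GUE). It has been conjectured that this requires of order $N$ independent random variables in the Hamiltonian. For any $\Ne\ge N$ we construct weakly coupled Hamiltonians, affine in two random numbers, that produce the crossover. As $N\to\infty$, the distribution of spacing ratios tends to that of the GOE on a time interval reaching down to $t=0$, and to that of the GUE on a later, finite interval whose endpoints differ by a power of $N$. The level density, in contrast, obeys a lower bound. If the Hamiltonian is affine in $L$ random couplings, at most a fraction $L/(L+1)$ of the eigenvalues scale with the same power of $t$ as $t\to0$. A short-time Marchenko-Pastur law therefore requires $L\to\infty$. Hamiltonians on trees show that the bound is asymptotically sharp, and that arbitrarily slow growth of $L$ is enough for the Marchenko-Pastur law.
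\end{abstract}

\section{Introduction}
\label{sec:intro}

One of the simplest ways to obtain a random mixed state is to prepare a pure state many times, evolve each copy with a different Hamiltonian, and pool the results. Dynamically generated states are usually compared with the standard ensembles of random density matrices, whose level density is the Marchenko-Pastur law and whose local statistics are those of random matrix theory~\cite{Zyczkowski,Vinayak}.

Carrera-N\'u\~nez, Mart\'inez-Arg\"uello, Torres and Torres-Herrera~\cite{CN} found that, for real Hamiltonians, the spectrum of such a mixture can pass from GOE to GUE statistics as time increases, as in the ensemble of Pandey and Mehta~\cite{PM}. In a disordered Heisenberg chain they saw the initial GOE plateau in the one-excitation subspace, where the number of random fields equals the dimension $N$. They did not see it at half filling, where that number is about $\log_2N$. They conjectured that the crossover needs at least of order $N$ independent random variables in the Hamiltonian~\cite[section 5.2]{CN}.

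Here we show that two random couplings are enough, even for the smallest sample that gives a state of full rank (theorem~\ref{thm:main}). If it may enter nonlinearly, a single random angle is enough. By a crossover we mean a GOE plateau in the distribution of spacing ratios, extending to $t=0$, followed by a GUE plateau. Our GUE plateau is finite, although the ratio of its endpoints can grow as a power of $N$. The Hamiltonians are weakly coupled and designed for the purpose. In the limit of large samples, an explicit version of the model gives the whole crossover (theorem~\ref{thm:explicit}).

We then identify what few random couplings cannot do. For any Hamiltonian that is affine in $L$ couplings, the level density as $t\to0$ stays at Kolmogorov distance at least $1/(L+2)$ from the Marchenko-Pastur law (theorem~\ref{thm:bound}). The resulting condition $L\to\infty$ cannot be strengthened to any rate of growth in $N$ (theorem~\ref{thm:trees}).

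Several ingredients have precedents. The splitting of a spectrum into groups governed by Schur complements is known from the flat limit of kernel matrices~\cite{BU,UB}. A Wishart matrix with many degrees of freedom is close to the GOE~\cite{BDER}, and we prove the version we need by the Stein method used in~\cite{NZ}. Following a norm along successive Schur complements is a device from the analysis of randomized Cholesky algorithms~\cite{CETW}. The Marchenko-Pastur law is known for tensor products of independent vectors~\cite{Lytova,BVZ}, and for matrices with one random number per row that enters through rapidly oscillating phases~\cite{AL}. The additional constraint here is that the vectors must come from the Schr\"odinger equation, at arbitrarily short times, in a space with no dimensions to spare.

Section~\ref{sec:ensemble} fixes the notation. Section~\ref{sec:model} introduces the two-coupling model and reduces its spectrum to small matrices, whose statistics are found in section~\ref{sec:stat}. Section~\ref{sec:density} contains the lower bound and the matching examples. We conclude in section~\ref{sec:concl}.

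\section{Ensembles with few random couplings}
\label{sec:ensemble}

Fix a unit vector $\ket{\Psi_0}\in\mathbb{C}^N$ and Hermitian matrices $H_0,V_1,\dots,V_L$. A Hamiltonian with $L$ couplings, and the mixed state it generates, are
\begin{equation}
\label{eq:rho}
H(h)=H_0+\sum_{k=1}^Lh_kV_k,\qquad
\rho(t)=\frac1\Ne\sum_{l=1}^{\Ne}\ket{\Psi_l(t)}\bra{\Psi_l(t)},
\end{equation}
where $\ket{\Psi_l(t)}=e^{-iH(h^{(l)})t}\ket{\Psi_0}$ and the $h^{(l)}\in\mathbb{R}^L$ are independent samples of $h$. The random-field Heisenberg chain on $L$ sites has this form. We write $X(t)$ for the $N\times\Ne$ matrix with columns $\ket{\Psi_l(t)}$, so that $\Ne\rho=XX^*$.

For an ordered spectrum with spacings $\Delta_i$, the spacing ratios~\cite{Atas} are
\[
\tilde r_i=\frac{\min(\Delta_{i-1},\Delta_i)}{\max(\Delta_{i-1},\Delta_i)},
\]
with $0/0=0$. They need no unfolding. Let $\cP_t$ be the empirical distribution of the $N-2$ ratios of $\rho(t)$, and let $\cP_\GOE$ and $\cP_\GUE$ be the limiting distributions in the bulk of the Gaussian ensembles. We compare these in the Wasserstein distance
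\[
\dist(\cP,\cP')=\sup_f\Big|\int f\,d\cP-\int f\,d\cP'\Big|.
\]
Here and below, $f:[0,1]\to[0,1]$ is $1$-Lipschitz. The choice $f(r)=r$ gives the mean ratio studied in~\cite{CN}. The operator and Frobenius norms are denoted by $\|\cdot\|$ and $\|\cdot\|_F$.

\section{GOE to GUE crossover with two random couplings}
\label{sec:model}

\subsection{The Hamiltonian}

The couplings are $x=2\cos\theta$ and $y=2\cos\phi$, where $\theta$ and $\phi$ are independent uniform angles. Given $m\ge6$, take basis states $\ket{j,a}$ with $0\le j\le J$ and $0\le a\le\min(j,m)$. The integer $J>m$ is as large as the dimension $N$ permits. The remaining states, at most $m$ of them, are labelled $\ket{J+1,0},\ket{J+2,0},\dots$. We call $j$ the layer, and we start from $\ket{\Psi_0}=\ket{0,0}$.

Define a forward hopping operator $F$ by $\bra{0,0}F=0$ and
\[
\bra{j,j}F=x\bra{j-1,j-1}\quad(1\le j\le m),\qquad
\bra{j,a}F=y\bra{j-1,a}\quad(a<j),
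\]
except that for $1\le b\le m$ we set
\begin{equation}
\label{eq:junction}
\bra{m+1,b}F=\sum_{a=1}^m\Big(y\,G^{[a]}_{ba}\bra{m,a}+x\,G^{[a-1]}_{ba}\bra{m,a-1}\Big).
\end{equation}
Here $G^{[a]}=\frac12(G_0-(-1)^aG_1)$, and $G_0,G_1$ are fixed real $m\times m$ matrices. The graph is a comb, with hopping $x$ on the backbone, hopping $y$ on the teeth, and one junction that mixes the teeth.

Next divide the basis into blocks. Each state with $j\le m$ or $a=0$ is a block by itself. In each layer $m<j\le J$, the other states are grouped according to a fixed partition of $\{1,\dots,m\}$. Number the blocks $\nu=0,1,\dots$ layer by layer, with $\ket{j,0}$ first in its layer. For $\eta>0$, let $\Lambda$ be the diagonal matrix equal to $\eta^\nu$ on block $\nu$. The Hamiltonian is
\begin{equation}
\label{eq:H}
H=H_0+\Lambda F\Lambda^{-1}+\Lambda^{-1}F^T\Lambda,\qquad
H_0=\sum_{a=0}^m(-1)^a\ket{m,a}\bra{m,a}.
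\end{equation}
It is real symmetric and has the form~(\ref{eq:rho}) with $L=2$. All its hopping amplitudes are $O(\eta)$.

\begin{theorem}
\label{thm:main}
There is an absolute constant $c$ with the following property. Fix $0<\gamma<1/2$. Let $\Ne\ge N$, $d$ and $m$ depend on $N$, with
\begin{equation}
\label{eq:params}
d\mid m,\qquad d\to\infty,\qquad d^{46}\log^2N=o(m),\qquad m^2=o(N).
\end{equation}
Partition $\{1,\dots,m\}$ into consecutive intervals of length $d$, and put
\[
I_\GOE=(0,\,Jm^{-c}],\qquad I_\GUE=[Jd^{-1/2+\gamma},\,Jd^{1/2-\gamma}].
\]
Then there are deterministic $G_0,G_1,\eta$, depending on $N$, such that
\[
\EE\sup_{t\in I_\GOE}\dist(\cP_t,\cP_\GOE)\to0,\qquad
\EE\sup_{t\in I_\GUE}\dist(\cP_t,\cP_\GUE)\to0
\]
as $N\to\infty$. The same is true if $\phi=(m+1)\theta$, in which case the Hamiltonian contains a single random variable.
\end{theorem}

For example, $d=\lfloor N^{1/100}\rfloor$ and $m=d^{47}$ are admissible. We have not optimized the exponents. The matrices $G_0,G_1$ will be found by averaging, and they are the same for every member of the sample. Counting their $2m^2$ entries as random variables would not restore the conjecture, since~(\ref{eq:params}) also allows $2m^2\le\log^5N$ when $d$ grows slowly.

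For large samples an explicit choice is possible. Let $p$ be an odd prime, $m=2p^2$ and $d=(p-1)/2$. The sets of Erd\H{o}s and Tur\'an~\cite{ET},
\begin{equation}
\label{eq:sidon}
\{1+2pk+\epsilon p+((k^2+r)\bmod p):0\le k<p\},
\end{equation}
with $\epsilon\in\{0,1\}$ and $0\le r<p$, partition $\{1,\dots,m\}$. Split each of them into two blocks of size $d$ and a singleton. Let $a\mapsto a'$ be an involution that exchanges the two blocks and fixes the singleton. Take $G_1$ to be its permutation matrix, and take $G_0=I$.

\begin{theorem}
\label{thm:explicit}
Make these choices, with $\theta,\phi$ independent and $\eta=1/\Ne$. Fix $N$ and $t>0$, and let $\Ne\to\infty$. Each block of size $d$ in a layer $2m<j\le J$ gives $d$ consecutive eigenvalues of $\rho(t)$. After a deterministic shift and rescaling, they converge in law to the eigenvalues of
\[
\mathsf S+i\alpha\mathsf A,\qquad \alpha^2=\frac{2\tau^2}{1+\tau^4},\qquad
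\frac t{j+1}\le\tau\le\frac t{j-3},
\]
where $\tau=\tan\vartheta_j(t)$ is defined in~(\ref{eq:chi}). The real matrices $\mathsf S=\mathsf S^T$ and $\mathsf A=-\mathsf A^T$ have independent centred Gaussian entries, with variance $1/2$ off the diagonal and $5/8$ on the diagonal of $\mathsf S$.
\end{theorem}

These blocks contain a fraction $1-O(1/p+m/J)$ of the spectrum. The limit is the Pandey-Mehta ensemble, apart from the diagonal variance, which does not affect the bulk gap statistics in the crossover~\cite{EZ}. The crossover occurs at $\alpha\sim d^{-1/2}$, that is, at $t\sim j/\sqrt d$.

\subsection{Weak-coupling dynamics}

Two functions describe the evolution:
\begin{equation}
\label{eq:chi}
\begin{aligned}
\chi_j(t)&=j\int_0^1(1-s)^{j-1}e^{-its}\,ds=|\chi_j(t)|\,e^{-i\vartheta_j(t)},\\
\Gamma(\vartheta)&=G_0\cos\vartheta+iG_1\sin\vartheta.
\end{aligned}
\end{equation}
Let $j\ge4$, $t>0$ and $w(s)=ts-\sin ts$. Integration by parts gives
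\begin{align*}
-\operatorname{Im}\chi_j&=\frac{j(j-1)(j-2)}{t^2}\int_0^1(1-s)^{j-3}w(s)\,ds,\\
\operatorname{Re}\chi_j&=\frac{j(j-1)(j-2)(j-3)}{t^3}\int_0^1(1-s)^{j-4}w(s)\,ds.
\end{align*}
Both are positive. The ratio of the two integrals is a weighted mean of $1-s$, so it is at most $1$. The function $w(s)/s^3$ decreases, by the inequality $3\sin u<u(2+\cos u)$ for $u>0$. The ratio is therefore at least its value for $w=s^3$, which is $(j-3)/(j+1)$. Hence
\begin{equation}
\label{eq:tan}
\chi_j(t)\ne0,\qquad 0<\vartheta_j(t)<\frac\pi2,\qquad
\frac t{j+1}\le\tan\vartheta_j(t)\le\frac t{j-3}.
\end{equation}

Let $\cV$ be the $N\times\Ne$ matrix with entries $x_l^ay_l^{j-a}$ in row $(j,a)$. Define $\Xi(t)$ from $\cV$ as follows. Rows with $j<m$ are unchanged. Rows with $j=m$, and rows with $j>m$ and $a=0$, are multiplied by $\chi_j$ for even $a$ and by $\bar\chi_j$ for odd $a$. In a layer $m<j\le J$, the submatrix $\cV_j$ of rows $a=1,\dots,m$ is replaced by $|\chi_j|\,\Gamma(\vartheta_j)\cV_j$.

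For a block $\nu$ with rows $\Xi_\nu$, set $W_\nu(t)=\Xi_\nu\Pi_\nu\Xi_\nu^*/\Ne$. Here right multiplication by $\Pi_\nu$ projects onto the orthogonal complement of the rows in all earlier blocks.

\begin{lemma}
\label{lem:reduce}
Suppose that $\cV$ has rank $N$ and that $\Gamma(\vartheta)$ is invertible for all $\vartheta$. Fix $T$. For small $\eta$ and all $0<t\le T$, the eigenvalues of $\rho(t)$ fall into consecutive groups, one for each block. The group of a block $\nu$ in layer $j$ consists of the eigenvalues of $(\eta^\nu t^j/j!)^2\,W_\nu(t)$, each multiplied by $1+O(\eta)$. The constants depend only on $N,T,G_0,G_1$ and a lower bound for the least eigenvalue of $\cV\cV^T/\Ne$.
\end{lemma}

\begin{proof}
We have $\Lambda^{-1}H\Lambda=H_0+F+\Lambda^{-2}F^T\Lambda^2$, and the last term is a polynomial in $\eta$ that vanishes at $\eta=0$. This operator changes the layer by at most one. Therefore $X(t)=D\,\Xi(t,\eta)$, where $D$ equals $\eta^\nu(-it)^j/j!$ on block $\nu$ and the entries of $\Xi(t,\eta)$ are entire functions of $t,\eta,x_l,y_l$.

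At $\eta=0$ only forward paths contribute to the Dyson series. A path ending in layer $j\ge m$ meets exactly one site of nonzero energy, $\pm1$. The fraction $s$ of the time spent there has density $j(1-s)^{j-1}$ on the time simplex. The path thus contributes its product of hoppings times $\chi_j$ or $\bar\chi_j$. The two routes in~(\ref{eq:junction}) carry the same monomial and opposite energies, and
\[
\tfrac12\chi_j(G_0-G_1)+\tfrac12\bar\chi_j(G_0+G_1)=|\chi_j|\,\Gamma(\vartheta_j).
\]
This shows that $\Xi(t,0)=\Xi(t)$.

By the hypotheses and~(\ref{eq:tan}), the matrix $\Xi(t,\eta)\Xi(t,\eta)^*/\Ne$ is bounded and uniformly positive definite for $t\in[0,T]$ and small $\eta$. Its block Cholesky factorization is $B\big(\bigoplus_\nu(W_\nu+O(\eta))\big)B^*$, with $B$ bounded and block unit lower triangular. The ratio of the entries of $D$ on successive blocks has modulus at most $\eta\max(1,T)$. Hence $DBD^{-1}=I+O(\eta)$, and a congruence by this matrix changes each eigenvalue by a factor $1+O(\eta)$. The same bound on the ratios separates the groups.
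\end{proof}

\section{Spectral statistics}
\label{sec:stat}

When $\Ne=N$, the matrix $\cV\cV^T/\Ne$ need not be close to its mean, and the $W_\nu$ cannot be computed by the law of large numbers. We use only a bound on a determinant, which holds for an arithmetic reason.

\subsection{A determinant bound}

For $m<j\le J$, let $\Pi^{(j)}$ project onto the orthogonal complement of the rows of $\cV$ that precede $\cV_j$, and put
\[
S_j=\frac{\cV_j\Pi^{(j)}\cV_j^T}{16m\Ne}.
\]
This real $m\times m$ matrix depends on the sample, but not on $t$, $G_0$ or $G_1$.

\begin{lemma}
\label{lem:det}
Let $\Ne\ge N$, and let $\phi$ be independent of $\theta$ or equal to $(m+1)\theta$. Then $\cV$ has rank $N$ almost surely, $\trc S_j\le1$, and
\[
\sum_j\EE\log\frac1{\det S_j}\le N\log(32mN).
\]
\end{lemma}

\begin{proof}
Let $C_0=1$ and $C_n(2\cos\theta)=2\cos n\theta$ be the monic Chebyshev polynomials. The monomial $x^ay^{j-a}$ differs from $C_a(x)C_{j-a}(y)$ by a combination of monomials from earlier layers, and $|C_aC_{j-a}|\le4$. Each row of $\cV$ thus has squared distance at most $16\Ne$ from the span of the earlier layers. It follows that $\trc S_j\le1$ and
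\begin{equation}
\label{eq:detup}
\det\cV\cV^T\le(16m\Ne)^N\prod_j\det S_j.
\end{equation}

The $N$ monomials are linearly independent functions of the angles. When $\phi=(m+1)\theta$, this is because they are polynomials in $x$ of distinct degrees $a+(m+1)(j-a)$. Every $N\times N$ minor of $\cV$ is therefore a nonzero Laurent polynomial, with integer coefficients, in independent uniform phases. The mean of the logarithm of its modulus is nonnegative. This is Mahler's inequality~\cite{Mahler}, which follows by applying Jensen's formula to one variable at a time and passing to the leading coefficient.

Choose $k=\lfloor\Ne/N\rfloor$ submatrices $U_1,\dots,U_k$ of $\cV$, of size $N\times N$, with disjoint columns. Monotonicity and concavity of $\log\det$ give
\[
\EE\log\det\cV\cV^T\ge N\log k+\frac1k\sum_{i=1}^k\EE\log\det U_iU_i^T\ge N\log\frac{\Ne}{2N}.
\]
Comparison with~(\ref{eq:detup}) completes the proof.
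\end{proof}

\subsection{Statistics of one block}

In this subsection and the next, $G_0$ and $G_1$ have independent standard Gaussian entries. For a Hermitian $d\times d$ matrix $M$, define
\[
R_f(M)=\frac1d\sum_{i=2}^{d-1}f(\tilde r_i)\min\{1,\,d\max(\Delta_{i-1},\Delta_i)\}\in[0,1].
\]
The cutoff makes each summand an $O(d)$-Lipschitz function of the two spacings. By Weyl's inequality, $R_f$ is $O(d)$-Lipschitz in $M$.

Let $Z_\kappa=\sqrt\kappa\,Z_\GOE+\sqrt{1-\kappa}\,Z_\GUE$, where the two Gaussian $d\times d$ matrices are independent and have off-diagonal variance one. Known results give, as $d\to\infty$,
\begin{equation}
\label{eq:known}
\EE R_f(Z_1)\to\int f\,d\cP_\GOE,\qquad
\sup_{1-\kappa\ge d^{-1+\gamma}}\Big|\EE R_f(Z_\kappa)-\int f\,d\cP_\GUE\Big|\to0.
\end{equation}
For $\kappa=0,1$, this is the convergence in law of two consecutive rescaled bulk gaps~\cite{Mehta,EY}. These gaps are of order $d^{-1/2}$, so the cutoff has no effect in the limit.

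For the other values of $\kappa$ we use the Hermitian case of~\cite[theorem 2.5]{LY}. Let $V$ have polynomially bounded norm. Suppose that the imaginary part of its Stieltjes transform lies between two positive constants, in an energy window of width $g$ and down to distance $\ell\ge1/d$ from the real axis. If $d^\varepsilon\ell\le s\le d^{-\varepsilon}g$ and $g\le d^{-\varepsilon}$, then consecutive rescaled gaps of $V+\sqrt{s/d}\,Z_\GUE$ in the middle of the window have asymptotically the GUE law. The matrix $Z_\kappa/\sqrt d$ has this form with $s=d^{-1+\gamma}$ and $V$ an independent Wigner matrix. The local semicircle law~\cite{EKYY} verifies the hypothesis throughout the bulk, with $\ell=d^{-1+\gamma/2}$ and $g=d^{-1/8}$.

\begin{lemma}
\label{lem:clt}
Let $S\ge0$ be a fixed nonzero Hermitian $m\times m$ matrix, and let $\Gamma'$ consist of $d$ rows of $\Gamma(\vartheta)$. Put
\[
M=\frac{\Gamma'S\Gamma'^*-(\trc S)I}{\|S\|_F},\qquad
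\kappa=\cos^2(2\vartheta)\frac{\trc S\bar S}{\trc S^2},\qquad
\ell(S)=\frac{\trc S^3}{\|S\|_F^3}.
\]
Then $0\le\kappa\le\cos^22\vartheta$ and $|\EE R_f(M)-\EE R_f(Z_\kappa)|=O(d^{7/2}\ell(S)^{1/6})$.
\end{lemma}

\begin{proof}
The bounds on $\kappa$ follow from $0\le\trc S\bar S\le\trc S^2$. Write row $a$ of $\Gamma'$ as $\xi_a^TC$, where $\xi_a\in\mathbb{R}^{2m}$ is standard Gaussian and $C$ stacks $\cos\vartheta\,I$ on top of $i\sin\vartheta\,I$. Then $C^*C=I$ and $C^TC=\cos2\vartheta\,I$. Wick's rule gives $\EE M_{ab}M_{ce}=\delta_{ae}\delta_{bc}+\kappa\delta_{ac}\delta_{be}$, which is also the covariance of $Z_\kappa$.

Let $Y$ and $Z$ list the $d^2$ real coordinates of $M$ and of an independent $Z_\kappa$. With $\xi=(\xi_a)_a$, we have $Y_p=\xi^TA_p\xi-\trc A_p$. Each $A_p$ is real symmetric, with $\|A_p\|_F\le1$ and $\|A_p\|\le\varepsilon:=\|S\|/\|S\|_F\le\ell(S)^{1/3}$. Gaussian integration by parts gives
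\[
\EE[Y_pu(Y)]=\sum_q\EE[\Sigma_{pq}\,\partial_qu(Y)],\qquad \Sigma_{pq}=2\xi^TA_pA_q\xi.
\]
Here $\EE\Sigma_{pq}=\EE Z_pZ_q$ and $\operatorname{Var}\Sigma_{pq}\le8\|A_pA_q\|_F^2\le8\varepsilon^2$. Consequently
\[
\Big|\frac{d}{ds}\EE u(\sqrt s\,Y+\sqrt{1-s}\,Z)\Big|
=\frac12\Big|\sum_{p,q}\EE[(\Sigma_{pq}-\EE\Sigma_{pq})\,\partial_p\partial_qu]\Big|
\le\sqrt2\,d^4\varepsilon\max_{p,q}\|\partial_p\partial_qu\|_\infty.
\]
Convolving a $1$-Lipschitz function $u$ with a Gaussian of width $\delta$ changes it by at most $\delta d$ and bounds its second derivatives by $1/\delta$. Taking $\delta=d^{3/2}\varepsilon^{1/2}$ gives $|\EE u(Y)-\EE u(Z)|\le4d^{5/2}\varepsilon^{1/2}$. The lemma follows because $R_f$ is $O(d)$-Lipschitz.
\end{proof}

\subsection{Statistics of one layer}

Let $S$ be a fixed real positive definite $m\times m$ matrix, with eigenvalues $s_1\ge\dots\ge s_m$. Let $\Gamma_{\le k}$ denote the first $k$ rows of $\Gamma(\vartheta)$. Eliminating these rows replaces $S$ by
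\[
S^{(k)}=S-S\Gamma_{\le k}^*(\Gamma_{\le k}S\Gamma_{\le k}^*)^{-1}\Gamma_{\le k}S\ge0.
\]
The subtracted matrix has rank $k$, so
\begin{equation}
\label{eq:interlace}
\|S^{(k)}\|\ge s_{k+1}.
\end{equation}
For $0\le b<m/d$, let $M_b(\vartheta)$ be the matrix of lemma~\ref{lem:clt} formed from $S^{(bd)}$ and the rows $bd+1,\dots,bd+d$.

For $S=S_j$ and $\vartheta=\vartheta_j(t)$, these are the matrices $W_\nu(t)$ of layer $j$, up to a shift and a positive factor. Indeed, the rows of $\Xi(t)$ preceding this part of the layer span the same space as the corresponding rows of $\cV$, because the $\chi$ are nonzero and $\Gamma$ is invertible.

\begin{lemma}
\label{lem:layer}
There is an absolute constant $c_0$ with the following property. Let $d\mid m$, $d\to\infty$, $K\ge\log m$ and $d^{23}K=o(\sqrt m)$. Put
\[
\Theta_\GOE=[0,m^{-c_0-1}],\qquad
\Theta_\GUE=\{\vartheta\in[0,\pi/2]:\sin^22\vartheta\ge d^{-1+\gamma}\}.
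\]
Then, for $\beta\in\{\GOE,\GUE\}$ and uniformly over $S$ with $\trc S\le1$ and $\det S\ge e^{-mK}$,
\[
\EE\sup_{\vartheta\in\Theta_\beta}\Big|\frac dm\sum_bR_f(M_b(\vartheta))-\int f\,d\cP_\beta\Big|\to0.
\]
\end{lemma}

\begin{proof}
We first fix $\vartheta$ and show that $\ell_k=\ell(S^{(k)})$ is small for most $k$. Put $\sigma_k=\|S^{(k)}\|_F^2$, $\varepsilon_k=1-\sigma_{k+1}/\sigma_k\in[0,1]$ and $k_*=m-m/d$. All $s_i$ are at most $1$, so $s_{k_*+1}^{m/d}\ge\det S$. Together with $\sigma_0\le1$ and~(\ref{eq:interlace}), this gives
\begin{equation}
\label{eq:budget}
\sum_{k<k_*}\varepsilon_k\le\log\frac{\sigma_0}{\sigma_{k_*}}\le2dK.
\end{equation}

Write $A=S^{(k)}$, let $g$ be row $k+1$ of $\Gamma$, and let $\EE_k$ denote expectation given the first $k$ rows. Then $S^{(k+1)}=A-Ag^*gA/(gAg^*)$, and so
\[
\sigma_k-\sigma_{k+1}\ge\trc[(A-S^{(k+1)})A]=\frac{gA^3g^*}{gAg^*}.
\]
Wick's rule gives $\EE_k[(gA^3g^*)(gAg^*)]\le3\trc A^3\trc A$. By the Cauchy-Schwarz inequality and $\trc A\le\sqrt{m\sigma_k}$,
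\[
\EE_k\varepsilon_k\ge\frac1{\sigma_k}\,\frac{(\trc A^3)^2}{3\trc A^3\trc A}\ge\frac{\ell_k}{3\sqrt m}.
\]
Since $e^{-u}\le1-u/2$ on $[0,1]$, successive conditioning yields
\[
\EE\exp\sum_{k<k_*}\Big(\frac{\ell_k}{6\sqrt m}-\varepsilon_k\Big)\le1.
\]
By~(\ref{eq:budget}) and Markov's inequality, $\sum_{k<k_*}\ell_k\le18dK\sqrt m$, except with probability $e^{-dK}\le m^{-d}$.

Apply lemma~\ref{lem:clt} to each block, conditionally on the earlier rows, and call the resulting parameter $\kappa_b$. At most a fraction $1/d$ of the blocks have $bd\ge k_*$. On the event just described, Jensen's inequality gives
\[
\frac dm\sum_b\big|\EE_{bd}R_f(M_b)-\EE_{bd}R_f(Z_{\kappa_b})\big|
\le\frac1d+O\Big(d^{7/2}\Big(\frac{d^2K}{\sqrt m}\Big)^{1/6}\Big)=o(1).
\]
By Azuma's inequality, the average of $R_f(M_b)-\EE_{bd}R_f(M_b)$ has modulus at most $1/d$, except with probability $2e^{-m/(2d^3)}$. At $\vartheta=0$ all matrices are real, and $\kappa_b=1$. On $\Theta_\GUE$ we have $1-\kappa_b\ge d^{-1+\gamma}$. Hence~(\ref{eq:known}) gives the required limit at $\vartheta=0$ and at any single $\vartheta\in\Theta_\GUE$. The error is uniform, and the probability of failure is smaller than any power of $1/m$.

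It remains to treat all $\vartheta$ at once. We claim that, for each $b$ and with probability $1-o(1)$ uniformly in $b$ and $S$, the function $\vartheta\mapsto R_f(M_b(\vartheta))$ is $m^{c_0}$-Lipschitz on $[0,\pi/2]$. The blocks for which this fails contribute $o(1)$ in expectation. The lemma then follows by using the point $0$ for $\Theta_\GOE$, and a union bound over a net of spacing $m^{-c_0-1}$ for $\Theta_\GUE$.

To prove the claim, use orthogonal invariance to take $S$ diagonal. With probability $1-o(1)$ we have $\|G_0\|+\|G_1\|\le m$, which bounds both $\Gamma$ and $\partial_\vartheta\Gamma$. This settles $b=0$. For $k=bd>0$, write $\Gamma_{\le k}=(P\ \ P')$ with $P$ square.

The quantity $\|P^{-1}\|_F^2$ is the sum, over the rows of $P$, of the inverse squared distance from the span of the other rows. Given the other rows, this distance is the modulus of a Gaussian variable. At $\vartheta=0,\pi/2$ the variable is standard and real. Otherwise it is complex, with density at most $1/(2\pi v^2)$, where $v=\min(\cos\vartheta,\sin\vartheta)$. The probability that the least singular value of $P$ is below $\delta$ is therefore at most $m^{3/2}\delta$ in the first case and $m^2\delta^2/v^2$ in the second.

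The first bound, with $\delta=2m^{-2}$, handles all $\vartheta$ within $m^{-3}$ of an endpoint. The second, with $\delta=2m^{-10}$ on a net of spacing $m^{-11}$, handles the rest with total failure probability $O(1/m)$. Thus $\sup_\vartheta\|P^{-1}\|\le m^{10}$ with probability $1-o(1)$.

On this event, $U=P^{-1}P'$ and $\partial_\vartheta U$ have norms $m^{O(1)}$. The columns of $Q=\binom{-U}{I}$ span the kernel of $\Gamma_{\le k}$. Write $S=S'\oplus S''$, where $S'$ contains the $k$ largest eigenvalues. Then
\[
S^{(k)}=QY^{-1}Q^*,\qquad Y=Q^*S^{-1}Q=(S'')^{-1}+U^*(S')^{-1}U.
\]
We have $\|Y^{-1}\|\le s_{k+1}$ and $\|\partial_\vartheta Y\|\le m^{O(1)}/s_{k+1}$. By~(\ref{eq:interlace}),
\[
\|\partial_\vartheta S^{(k)}\|_F\le m^{O(1)}s_{k+1}\le m^{O(1)}\|S^{(k)}\|_F.
\]
Hence $S^{(k)}/\|S^{(k)}\|_F$ and $M_b$ have derivatives of norm $m^{O(1)}$, with absolute exponents. This proves the claim.
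\end{proof}

\subsection{The full spectrum}

\begin{proof}[Proof of theorem~\ref{thm:main}]
Draw Gaussian $G_0,G_1$ independently of the sample. Almost surely $\Gamma(\vartheta)$ is invertible for all $\vartheta$, because $G_1^{-1}G_0$ has a density and the real matrices with an eigenvalue on the imaginary axis form a null set.

By~(\ref{eq:params}) we have $m=o(J)$ and $N\sim mJ$, and we can choose $K$ with $\log N=o(K)$ and $d^{23}K=o(\sqrt m)$. Call a layer $m<j\le J$ good if $j\ge Jd^{-\gamma/4}$ and $\det S_j\ge e^{-mK}$. By lemma~\ref{lem:det} and Markov's inequality, the expected number of other layers is $o(J)$. Take $c=c_0+2$. For large $N$, equation~(\ref{eq:tan}) shows that $\vartheta_j(t)\in\Theta_\beta$ whenever $j$ is good and $t\in I_\beta$.

Let $M_{j,b}$ be the matrices $M_b$ for $S=S_j$, and put
\[
\mathcal A_f(t)=\frac dN\sum_{j,b}R_f\big(M_{j,b}(\vartheta_j(t))\big).
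\]
Conditioning on the sample and applying lemma~\ref{lem:layer} to each good layer, we find
\[
\EE\sup_{t\in I_\beta}\Big|\mathcal A_f(t)-\int f\,d\cP_\beta\Big|\to0.
\]

Now fix $N$ and let $\eta\to0$. Spacing ratios are unchanged by shifts and rescalings, $R_f$ is continuous, and its cutoff is at most one. Lemma~\ref{lem:reduce} therefore gives, almost surely and uniformly for $0<t\le J\sqrt d$,
\[
\mathcal A_f(t)-o(1)\le\int f\,d\cP_t\le1-\mathcal A_{1-f}(t)+o(1).
\]
The test functions $f$ form a totally bounded set in the supremum norm. By Fatou's lemma for bounded variables,
\[
\lim_{N\to\infty}\limsup_{\eta\to0}\ \EE\sum_\beta\sup_{t\in I_\beta}\dist(\cP_t,\cP_\beta)=0.
\]
For each $N$, choose $\eta$ small enough. Then fix a pair $G_0,G_1$ for which the expectation over the sample is at most its mean over $G_0,G_1$.
\end{proof}

\subsection{Large samples}

\begin{proof}[Proof of theorem~\ref{thm:explicit}]
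Here $\Gamma(\vartheta)=e^{i\vartheta G_1}$ is unitary, and $\cV\cV^T/\Ne$ converges to a positive definite matrix. Lemma~\ref{lem:reduce} applies with relative error $O(1/\Ne)$. Write $\vartheta=\vartheta_j(t)$ and
\[
e_a=2\cos(a\theta)\cos((j-a)\phi),\qquad u_a=e_a\cos\vartheta+ie_{a'}\sin\vartheta.
\]
Modulo earlier layers, row $(j,a)$ of $\Xi(t)$ consists of samples of $2|\chi_j|u_a$. The $u_a$ are orthonormal. They are also orthogonal to $y^j$ and to the monomials of all earlier layers. The corresponding empirical inner products are $O(\Ne^{-1/2})$ in probability, so the projection $\Pi_\nu$ changes $W_\nu$ only by $O(1/\Ne)$. By the central limit theorem,
\[
\sqrt{\Ne}\Big(\frac{W_\nu}{4|\chi_j|^2}-I\Big)
\]
tends to a Gaussian matrix with the covariance of $(u_a\bar u_b-\delta_{ab})_{a,b}$, where $a,b$ run over the block.

Take $a_1,\dots,a_4$ in one of the sets~(\ref{eq:sidon}). Since $j>2m$, the average of $e_{a_1}e_{a_2}e_{a_3}e_{a_4}$ over $\phi$ vanishes unless $a_1+a_2=a_3+a_4$ after reordering. For the corresponding $k_i$, this forces $k_1+k_2=k_3+k_4$ and $k_1^2+k_2^2\equiv k_3^2+k_4^2\pmod p$. Hence the indices coincide in pairs. Moreover, $\EE e_a^2e_b^2=1$ for $a\ne b$, and $\EE e_a^4=9/4$. The second and fourth moments are thus those of independent symmetric variables.

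It follows that the entries of the limit are independent, up to Hermiticity. With $\kappa=\cos^22\vartheta$ and $a\ne b$,
\[
\EE|u_a\bar u_b|^2=1,\qquad \EE(u_a\bar u_b)^2=\kappa,\qquad
\operatorname{Var}|u_a|^2=\tfrac58(1+\kappa).
\]
The limit is therefore $\sqrt{1+\kappa}\,(\mathsf S+i\alpha\mathsf A)$, with $\alpha^2=(1-\kappa)/(1+\kappa)=2\tau^2/(1+\tau^4)$. The bounds on $\tau$ are~(\ref{eq:tan}).
\end{proof}

\section{Level density at short times}
\label{sec:density}

For GOE Hamiltonians, the Marchenko-Pastur density $P(\lambda)=\frac1{2\pi}\sqrt{4/\lambda-1}$ on $(0,4]$ was observed from the earliest times~\cite{CN}. The spectrum of our model is instead spread over many scales. We now show that no bounded number of couplings can put almost all of it on one scale.

Let $\cK(t)$ be the Kolmogorov distance between the Marchenko-Pastur law and the empirical spectral distribution of $z\rho(t)$, with the infimum taken over the normalization $z>0$.

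\subsection{A lower bound on the number of couplings}

Over the ring of convergent power series, $X(t)$ has a Smith normal form $X=PEQ$. The matrices $P(t)$ and $Q(t)$ are analytic and invertible at $t=0$, and $E(t)$ is rectangular diagonal, with entries $t^e$ or $0$. As $t\to0$, each nonzero eigenvalue of $\rho(t)$ is therefore of exact order $t^{2e}$ for some integer $e\ge0$. Let $\mu_e$ be the number of eigenvalues of this order. The initial state is pure, so $\mu_0=1$.

\begin{theorem}
\label{thm:bound}
Consider any model~(\ref{eq:rho}), real or complex, with $L\ge1$, $N\ge2$ and any finite sample. Then
\begin{equation}
\label{eq:growth}
\mu_e\le L\,(\mu_0+\dots+\mu_{e-1})\qquad(e\ge1).
\end{equation}
In particular, $\mu_e\le\frac L{L+1}N$ for every $e$, and
\[
\liminf_{t\to0}\cK(t)\ge\frac1{L+2}.
\]
\end{theorem}

\begin{proof}
Let $D_k=\operatorname{diag}(h_k^{(1)},\dots,h_k^{(\Ne)})$. The Schr\"odinger equation reads $i\dot X=H_0X+\sum_kV_kXD_k$. Substituting $X=PEQ$ gives
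\[
\dot E=AE+EB+\sum_{k=1}^LA_kEB_k,
\]
with all coefficients analytic at $t=0$. Restrict this identity to the $\mu_e$ rows and columns in which $E$ has the entry $t^e$. The left side becomes $et^{e-1}I$. The terms $AE$ and $EB$ become $O(t^e)$, because $E$ is diagonal.

Write $E=E_<+O(t^e)$, where $E_<$ retains the $n=\mu_0+\dots+\mu_{e-1}$ entries of lower order. Then $et^{e-1}(I+O(t))$ is a submatrix of $\sum_kA_kE_<B_k$, which has rank at most $Ln$. This proves~(\ref{eq:growth}). The bound on $\mu_e$ follows from $n+\mu_e\le N$.

For the last assertion, take any sequences $t_i\to0$ and $z_i>0$. Pass to a subsequence on which each $z_it_i^{2e}$ has a limit in $[0,\infty]$. Let $a$ and $b$ be the fractions of rescaled eigenvalues that tend to $\infty$ and to $0$. The Kolmogorov distance is asymptotically at least $\max(a,b)$. The other eigenvalues, if there are any, share one exponent $e$. If $e=0$, then $b=1-1/N\ge1/2$. In all other cases~(\ref{eq:growth}) gives $1-a-b\le La$, and so $\max(a,b)\ge1/(L+2)$.
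\end{proof}

The case $e=1$ reads $\mu_1\le L$. The mechanism described in~\cite{CN}, in which the bulk of the spectrum appears at order $t^2$, therefore does need of order $N$ couplings. Higher orders allow far fewer.

\subsection{Hamiltonians on trees}

\begin{theorem}
\label{thm:trees}
(a) For each $L\ge9$ there are real models~(\ref{eq:rho}), of arbitrarily large dimension and with $L$ independent couplings uniform on $[-1,1]$, with the following property. For $\Ne\ge N$, almost surely some $e$ satisfies
\[
\mu_0+\dots+\mu_e=N,\qquad \mu_e\ge\big(L-O(\sqrt L)\big)(\mu_0+\dots+\mu_{e-1}).
\]

(b) For all integers $q\ge4$ and $s\ge1$ there is a real model~(\ref{eq:rho}) with $2q^s\le N\le2q^s/(1-3/q)$, whose $L=2q$ couplings are the sines and cosines of $q$ independent uniform angles, and with the following property. If $\Ne=N$ and $q\to\infty$, with $s$ varying arbitrarily, then
\[
\sup_{t\notin\mathcal Z}\cK(t)\to0\quad\text{in probability}.
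\]
Here $\mathcal Z$ is the zero set of a deterministic, nonzero entire function. In particular, all sufficiently small $t>0$ are included.
\end{theorem}

Since $s$ is arbitrary, $L$ in part (b) can grow as slowly with $N$ as one likes.

\begin{proof}
For integers $2\le b<q$, grow a rooted tree in $s$ generations. In generation $i$, attach to each current endpoint $q$ paths of length $b^{s-i}$, and label the edges of the $k$th path by $k$. There are $n=q^s$ final endpoints and at most $n/(1-b/q)$ vertices.

Let $\omega(v)\in\mathbb{Z}^q$ count the labels between the root and $v$. This vector determines $v$. Indeed, its coordinate sum gives the generation $i$ and the position along the current path. Reduction modulo $b^{s-i+1}$ gives the current label, and the base-$b$ digits give the earlier labels.

(a) Take $b=2$ and $q=\lfloor\sqrt L\rfloor$. Attach $L-q$ leaves to each final endpoint, by edges labelled $q+1,\dots,L$. Let $H$ have hopping $h_k$ on the edges labelled $k$, and start at the root. At a vertex of depth $j$, the amplitude is $(-it)^j/j!$ times a monomial in $h$, up to $O(t^{j+1})$. Different vertices have different monomials, so the matrix of sampled monomials has rank $N$ almost surely. Hence $\mu_j$ is the number of vertices at depth $j$. The leaves outnumber all other vertices by a factor of at least $(L-q)(1-2/q)=L-O(\sqrt L)$.

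(b) Take $b=3$ and place a two-dimensional space at each vertex. Let $A$ be the adjacency matrix of the tree, and let $U$ rotate the space at $v$ through the angle $\omega(v)\cdot\theta$, where $\theta=(\theta_1,\dots,\theta_q)$. Put $H=U(A\otimes I)U^T$. The hopping across an edge labelled $k$ is the rotation through $\pm\theta_k$, so $H$ is real symmetric and linear in the $\cos\theta_k$ and $\sin\theta_k$.

Start from the vector $(1,0)$ at the root. By the symmetry of the tree, the amplitude at each final endpoint $v$ is
\[
g(t)\big(\cos(\omega(v)\cdot\theta),\,\sin(\omega(v)\cdot\theta)\big),
\]
with the same entire function $g$. Its Taylor series starts at the depth of the tree, so it is not identically zero. Let $\mathcal Z$ be its zero set. Outside $\mathcal Z$, the restriction of $\rho(t)$ to the endpoints is a positive multiple of the sample covariance matrix of the isotropic vector
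\[
\xi=\sqrt2\,\big(\cos(\omega\cdot\theta),\,\sin(\omega\cdot\theta)\big)_{\omega\in\Omega}\in\mathbb{R}^{2n},
\]
where $\Omega$ is the set of vectors $\omega(v)$ at the endpoints. By Cauchy interlacing, the restriction changes the spectral distribution function by at most $(N-2n)/N\le3/q$.

We use the following criterion~\cite{BZ}, \cite[theorem 3.3]{Yaskov}. If $2n/\Ne\to1$, and $(\xi^TB\xi-\trc B)/n\to0$ in probability for all deterministic $B$ of bounded norm, then the sample covariance matrix obeys the Marchenko-Pastur law.

A fixed unitary matrix takes $\xi$ to $\zeta=(e^{i\omega\cdot\theta})_{\omega\in\Omega\cup-\Omega}$. Each $\omega\in\Omega$ has the form $\sum_i3^{s-i}\mathbf e_{k_i}$, where the $\mathbf e_k$ are the coordinate vectors. By uniqueness of balanced ternary expansions, a difference of two such vectors determines every $\mathbf e_{k_i}-\mathbf e_{k_i'}$. If it is nonzero, it fixes at least one $k_i$, and so it has at most $q^{s-1}$ representations. A sum determines every unordered pair $\{k_i,k_i'\}$, so it has at most $2^s\le2q^{s-1}$ representations. Sums, their negatives and differences have different coordinate sums.

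Every nonzero frequency therefore occurs at most $2n/q$ times in $\zeta^*B\zeta$. Parseval's identity and the Cauchy-Schwarz inequality give
\[
\EE|\zeta^*B\zeta-\trc B|^2\le\frac{2n}q\|B\|_F^2\le\frac{(2n)^2}q\|B\|^2.
\]
The criterion holds as $q\to\infty$. The limit law is continuous, so the convergence also holds in Kolmogorov distance.
\end{proof}

\section{Conclusions}
\label{sec:concl}

The local statistics and the level density of a dynamically mixed state need different amounts of randomness. Two couplings can produce GOE spacing ratios down to $t=0$ and then a crossover to the GUE, already for $\Ne=N$. The lower bound of order $N$ conjectured in~\cite{CN} therefore does not hold for general real Hamiltonians. A short-time Marchenko-Pastur density requires $L\to\infty$, and any rate of divergence can be enough. Order $N$ couplings are necessary if the bulk of the spectrum is also required to grow as $t^2$.

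Our crossover takes place at weak coupling, where the eigenvalues involved are extremely small. We make no claim about $t\to\infty$; in theorem~\ref{thm:explicit} the parameter $\alpha$ decreases again for $t\gg j$. It remains open whether a single coupling that enters linearly can produce the crossover. It also remains open whether one model with arbitrarily slowly growing $L$ can show both the crossover and the Marchenko-Pastur density.

\end{document}
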